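# Saddle points can attract the LP-Newton method, sign descent and greedy coordinate descent

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer, Herrich, Izmailov, Scheck and Solodov observed that whenever the globalized LP-Newton method converged to a nonsolution in their tests on Nash games, the limit was a local minimizer of the residual. They asked whether the structure of the problems explains this. We show that neither player convexity nor genericity guarantees such behavior. For any linesearch parameters, and with subproblems solved at vertices, the method converges to a nondegenerate saddle point for an open set of equations and an open set of starting points. This happens near a single quadratic equation in five variables, and near a game of five strongly convex players. The cause is the polyhedral geometry of the subproblem. We prove the same attraction for steepest descent in the infinity norm (sign descent) in $\mathbb R^5$, for steepest descent in the 1-norm (greedy coordinate descent) in $\mathbb R^8$, and for the Frank–Wolfe method on the corresponding unit balls. The results cover exact linesearch, Armijo linesearch, and arbitrary relaxations of the exact step within a prescribed compact subinterval of $(0,2)$. The examples depend on that interval and are ill-conditioned. For a single unconstrained equation, a random linear change of the norm at every iteration removes the attraction.

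**Keywords** LP-Newton method · Saddle point · Sign descent · Gauss–Southwell rule · Frank–Wolfe method · Nash equilibrium problem

**Mathematics Subject Classification** 90C26 · 90C33 · 91A10 · 49M15

## 1 Introduction

Consider the problem

$$F(z)=0,\qquad z\in\Omega, \tag{1.1}$$

with a mapping $F:\mathbb R^n\to\mathbb R^m$ and a polyhedron $\Omega$. The LP-Newton method of [5] solves one linear program per iteration, and converges quadratically under assumptions that allow for nonisolated solutions. In [7] it was globalized by a linesearch for the residual $f(z):=\|F(z)\|$, where $\|\cdot\|$ always denotes the infinity norm. The escape procedure of [6] extends the resulting guarantee, B-stationarity of accumulation points, from smooth to piecewise smooth equations satisfying certain regularity assumptions.

A B-stationary point need not be a local minimizer. Nevertheless, it is reported at the end of [6] that on a library of generalized Nash equilibrium problems (GNEPs), all limits that were not solutions were local minimizers of $f$. The authors ask whether this is due to the structure of GNEPs or of their reformulations.

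Another explanation suggests itself. Gradient descent, cyclic coordinate descent and mirror descent with small fixed stepsizes avoid strict saddle points from almost every starting point [11]. An analogous result holds for the damped prox-linear method [3], whose subproblem resembles that of LP-Newton but controls the step by a Euclidean term. One could therefore expect the observation in [6] to hold for generic problems and almost all starting points.

We show that both explanations fail as general principles, for a reason that also affects several basic first-order methods. Call a stationary point of a smooth function a *nondegenerate saddle* if the Hessian there is nonsingular and indefinite. All linear subproblems are solved at vertices. Our results are as follows.

* Fix a range of stepsizes as in Sect. 2. Then sign descent in dimension $3\ell+2$, $\ell\ge1$, and greedy coordinate descent in dimension 8 converge to a nondegenerate saddle for a $C^2$-open set of functions and an open set of starting points. So does the Frank–Wolfe method on the corresponding unit balls (Theorem 4.1). For sign descent the Hessian has $2\ell$ negative eigenvalues, so these can be the majority.
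* For any Armijo parameters, the same holds for the globalized LP-Newton method near a quadratic equation in five variables whose residual has no local minimizers other than solutions (Corollary 4.1).
* It also holds near the equilibrium conditions of an unconstrained game with five strongly convex players and a unique equilibrium (Theorem 4.2).

On these problems the attraction survives small random perturbations of the starting point and of the data. For the first-order methods it also survives any randomization of the stepsize within the given range. For a single equation, randomizing the norm does remove it (Proposition 4.1).

The construction has two parts. Two variables zigzag slowly down a narrow valley. They supply the decrease that the linesearch demands, and thereby dictate the steplength. Three further variables, too weakly weighted to influence the linesearch, are driven by these steps into a sawtooth oscillation. Averaged over one tooth, their two directions of negative curvature experience a restoring force.

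We now discuss earlier work. Saddle avoidance is also known for a modified backtracking gradient method [13] and, under suitable assumptions, for randomized coordinate descent [2]. Gradient descent can be very slow to leave saddles [4], which added noise remedies [9]; for the computational complexity of avoiding saddles under constraints, see [10]. The examples of actual attraction that we know for first-order methods are of a different kind. In [14], projected gradient iterates are attracted by a boundary point at which strict complementarity fails. In [17], attraction is caused by multiplicative noise in a nonmonotone method. Closest to ours is the observation in [8] that discrete fictitious play, a relative of the Frank–Wolfe method, can converge to an unstable mixed equilibrium. That example relies on an exact cycle with prescribed stepsizes. Stabilizing an unstable equilibrium by a fast oscillation is a classical idea in vibrational control [12]; here the oscillation is produced by the descent method itself. We are not aware of an earlier example in which a steepest descent method with exact linesearch has an open basin of attraction at a nondegenerate saddle.

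Section 2 states the algorithms. Section 3 constructs the trap for quadratic forms, allowing for errors in every step. Section 4 derives the convergence results.

## 2 The globalized LP-Newton algorithm and polyhedral steepest descent

From now on $F$ is smooth and $\Omega=\mathbb R^n$. There is then only one selection mapping, and the algorithm with the escape procedure [6, Algorithm 4.1] coincides with that of [7]. At a point $z$ with $f(z)>0$, the subproblem is

$$\text{minimize } t\quad\text{subject to}\quad \|F(z)+F'(z)\zeta\|\le t f(z),\qquad \|\zeta\|\le t. \tag{2.1}$$

The variable $\gamma$ of [5–7] equals $t/f(z)$.

**Algorithm 2.1** Fix $\sigma,\theta\in(0,1)$. Given an iterate $z$, proceed as follows.

1. Stop if $f(z)=0$. Otherwise compute a vertex solution $(\zeta,t)$ of (2.1), and put $\Delta:=(t-1)f(z)$. Stop if $\Delta=0$.
2. Move to $z+\alpha\zeta$, where $\alpha$ is the largest of $1,\theta,\theta^2,\dots$ with $f(z+\alpha\zeta)\le f(z)+\sigma\alpha\Delta$.

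The restriction to vertices, which the simplex method meets, matters only when (2.1) has several solutions.

**Lemma 2.1** *Let $m=1$, $F(z)>0$ and $g:=\nabla F(z)$. The vertex solutions of (2.1) are given by*
$$t=\frac{F(z)}{F(z)+\|g\|_1},\qquad \zeta=-ts,$$
*where $s$ maximizes $s^\top g$ over $\{-1,1\}^n$. For them, $\Delta=g^\top\zeta$.*

*Proof* Feasibility implies $tF(z)\ge F(z)+g^\top\zeta\ge F(z)-t\|g\|_1$, so the stated $t$ is a lower bound. It is attained exactly on the face $\{\zeta\mid\|\zeta\|\le t,\ g^\top\zeta=-t\|g\|_1\}$. On this face $tF(z)=F(z)+g^\top\zeta$. □

Thus for one equation, Algorithm 2.1 is a form of sign descent. To treat related methods together, let $\mathcal S$ be either $\{-1,1\}^n$ or the set of unit coordinate vectors and their negatives.

**Algorithm 2.2** Given a smooth function $\varphi$ and an iterate $z$, proceed as follows.

1. Choose $s\in\mathcal S$ maximizing $s^\top\nabla\varphi(z)$.
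2. Put $\zeta:=-s$ (steepest descent) or $\zeta:=-s-z$ (the Frank–Wolfe method on $\operatorname{conv}\mathcal S$).
3. Move to $z+\alpha\zeta$.

Steepest descent is sign descent [1] for the first choice of $\mathcal S$, and coordinate descent with the Gauss–Southwell rule [15] for the second. Given $\beta\in(0,1]$, we say that $\alpha$ is a *$\beta$-stepsize* if it obeys one of the following rules.

* (S1) $\alpha=\omega\alpha^*$, where $\omega\in[\beta,2-\beta]$ and $\alpha^*$ minimizes $\varphi(z+\alpha\zeta)$ over $[0,1]$.
* (S2) $\alpha$ is the largest of $1,\theta,\theta^2,\dots$ with $\varphi(z+\alpha\zeta)\le\varphi(z)+\sigma\alpha\nabla\varphi(z)^\top\zeta$, where $\min\{2\sigma,\,2\theta(1-\sigma)\}\ge\beta$.
* (S3) $\alpha=s^\top\nabla\varphi(z)/L$, where $2\le L\le1/(2\beta)$.

The next elementary fact shows that, for quadratic functions, attraction needs both a non-Euclidean norm and discrete steps. A result in the spirit of its second part, for potential games, is in [16].

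**Proposition 2.1** *Let the symmetric matrix $H$ have a negative eigenvalue. For each of the following processes, the starting points from which it can converge to $0$ form a null set:*

(a) *$z^{k+1}=z^k-\alpha_kHz^k$ with any $\alpha_k>0$;*

(b) *$\dot z=-s$, where $s$ maximizes $s^\top Hz$ over $\operatorname{conv}\mathcal S$ at almost all times.*

*Proof* Fix an eigenvector with a negative eigenvalue. In (a), the component along it never decreases in absolute value. In (b), any two trajectories satisfy
$$\tfrac{d}{dt}(z-\tilde z)^\top H(z-\tilde z)=-2(s-\tilde s)^\top(Hz-H\tilde z)\le0.$$
If both tend to $0$, then $(z-\tilde z)^\top H(z-\tilde z)\ge0$ initially. So the component of $z-\tilde z$ along the eigenvector is bounded by a multiple of the remaining components, and the starting points lie on a Lipschitz graph. □

## 3 Trapping results

We begin with a system in $\mathbb R^3$ whose steplengths are imposed from outside. Put
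$$\mathcal E:=\{(0,0,0),\ (0,0,1),\ (0,1,1),\ (1,1,1)\}.$$

**Lemma 3.1** *For every $\Lambda\ge1$ there are $\tau\in(0,1)^3$, a symmetric $3\times3$ matrix $M$ with one positive and two negative eigenvalues, a nonempty open set $\mathcal U\subset\mathbb R^3$, and $\delta,R>0$ with the following property. Call a step from $p$ to $p^+$ admissible if, for some $a\in[1,\Lambda]$ and $e\in\{0,1\}^3$,*

$$e^\top Mp\le\min_{\tilde e\in\mathcal E}\tilde e^\top Mp+\delta,\qquad \|p^+-p-a(e-\tau)\|\le\delta. \tag{3.1}$$

*Then every point reached from $\mathcal U$ by finitely many admissible steps has norm at most $R$.*

*Proof* **Step 1: a negative definite matrix.** Put $b:=8\Lambda$, $c_1:=1$, $c_2:=4b^2$ and $v_2:=c_2-1$. For a number $v_3\ge1$, put $c_3:=c_2+v_3$ and

$$U:=\begin{pmatrix}2b^2&-2b\\-1&b\end{pmatrix},\qquad S:=\begin{pmatrix}v_2+v_3&v_3c_2\\ v_3&v_3c_2\end{pmatrix},\qquad N:=U^\top SU.$$

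Since $U$ is invertible and $\det S=v_2v_3c_2>0$, we have $\det N>0$. As $v_3\to\infty$,

$$\frac{N}{v_3}\to\begin{pmatrix}2b^2-1\\-b\end{pmatrix}\begin{pmatrix}-2b^2&\ 4b^3-2b\end{pmatrix}.$$

Fix $v_3$ so large that $N_{11}<0$, $N_{12}>0$ and $N_{21}>0$, and let $D:=\operatorname{diag}(N_{12},N_{21})$. The matrix $ND$ is symmetric, has a positive determinant, and has a negative diagonal entry. Hence

$$E:=SUDU^{-1}=U^{-\top}(ND)U^{-1}$$

is symmetric and negative definite.

Put $h:=\Lambda c_3+1$, $K:=50h(1+\|U^{-1}\|)$ and $\mathcal Y:=(K/2,\,2\Lambda K)^2$. By the choice of $b$, both components of $UY$ are at least $K$ whenever $Y\in\mathcal Y$. In particular, $\kappa:=KU\mathbf 1$ has positive components, where $\mathbf 1$ denotes a vector of ones.

**Step 2: the quadratic form.** For parameters $J,\varepsilon>0$ to be fixed below, put $v_1:=J+1$ and define linear functions of $p$ by

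$$x:=v_1p_1+v_2p_2+v_3p_3,\qquad y:=\begin{pmatrix}p_2-p_1-\kappa_1p_1\\ p_3-p_2-\kappa_2p_1\end{pmatrix},\qquad Y:=-\varepsilon DU^{-1}y.$$

Let $\tau$ be the multiple of $(1,\,1+\kappa_1,\,1+\kappa_1+\kappa_2)$ with $x(\tau)=c_3$. It spans the kernel of $y$, so $(x,y)$ are linear coordinates on $\mathbb R^3$. Define $M$ by

$$p^\top Mp=x^2+\varepsilon\,y^\top Ey.$$

This matrix has the required inertia. Write $T:=UY$ and $\mu:=\varepsilon Ey=-ST$. Differentiation gives $(Mp)_j=v_j(x-\xi_j)$, with the thresholds

$$\xi_1=\frac{(1+\kappa_1)\mu_1+\kappa_2\mu_2}{v_1},\qquad \xi_2=c_1T_1,\qquad \xi_3=c_1T_1+c_2T_2.$$

These are linear functions of $Y$ whose coefficients do not depend on $\varepsilon$. When $\xi_1<\xi_2<\xi_3$, the minimizer of $e^\top Mp$ over $\{0,1\}^3$ and the resulting velocities are as follows.

| Position of $x$ | $e$ | $x(e-\tau)$ | $y(e-\tau)$ |
|---|---|---|---|
| $x>\xi_3$ | $(0,0,0)$ | $-c_3$ | $(0,0)$ |
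| $\xi_2<x<\xi_3$ | $(0,0,1)$ | $-c_2$ | $(0,1)$ |
| $\xi_1<x<\xi_2$ | $(0,1,1)$ | $-c_1$ | $(1,0)$ |
| $x<\xi_1$ | $(1,1,1)$ | $J$ | $-\kappa$ |

We choose the remaining parameters in this order.

* Take $J$ so large that $\tau\in(0,1)^3$, and that $|\xi_1|\le1/4$ and $\xi_3+1<J/2$ for all $Y\in\mathcal Y$. Put $\ell_0:=\lceil4\Lambda J\rceil+5$.
* Take $\delta\le1/2$ so small that up to $\ell_0$ errors of norm at most $\delta$ change each of $x$ and $y$ by at most $1/2$ in total.
* Take $\varepsilon$ so small that $\varepsilon\|D\|<1$, and that up to $\ell_0$ steps satisfying the second inequality in (3.1) change each $\xi_j$ by at most $1/4$. This is possible because the change of $y$ in such steps is bounded independently of $\varepsilon$.

Define the bounded open set
$$\mathcal U:=\{p\mid J/2<x<2\Lambda J,\ Y\in\mathcal Y\}.$$

**Step 3: return to $\mathcal U$.** Consider admissible steps from a point of $\mathcal U$, and let $Y^\circ,T^\circ,\xi_2^\circ,\xi_3^\circ$ be the values at that point. Put $\xi_1^\circ:=0$. During the first $\ell_0$ steps we have $|\xi_j-\xi_j^\circ|\le1/2$. The thresholds are therefore ordered, and the minimum in (3.1) equals the minimum over $\{0,1\}^3$. Since $v_j\ge1$ and $\delta\le1/2$, it follows that

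$$e_j=0\ \text{ if }x>\xi_j^\circ+1,\qquad e_j=1\ \text{ if }x<\xi_j^\circ-1. \tag{3.2}$$

Call a step with $e_1=1$ a *jump*. Any other step starts at some $x\ge-1$ and decreases $x$ by an amount between $1/2$ and $h$. Hence a jump occurs within $\ell_0$ steps. We show that the first jump ends in $\mathcal U$.

This jump starts at some $x\in[-1-h,\,1]$. By (3.2) it has $e=(1,1,1)$. Let $a^*$ be its value of $a$. It ends with
$$x\in[J-h-3/2,\ \Lambda J+3/2]\subset(J/2,\,2\Lambda J).$$

Next we compute the total change of $y$. For $i=1,2$, the interval $(\xi_i^\circ+1,\ \xi_{i+1}^\circ-1)$ has length $c_iT_i^\circ-2>h$. The steps starting in it are consecutive and have velocity $-c_i$. The first starts within $h$ of the upper endpoint, and the last ends within $h$ of the lower one. Their values of $a$ therefore add up to $T_i^\circ$, with an error of at most $h+3$.

Apart from the errors in (3.1), steps starting above $\xi_3^\circ+1$ do not change $y$. At most 15 steps before the jump start within distance 1 of some $\xi_j^\circ$, and each of them changes $y$ by at most $\Lambda$. Including the jump and all errors, the total change of $y$ is

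$$T^\circ-a^*\kappa+\epsilon=U(Y^\circ-Ka^*\mathbf 1)+\epsilon,\qquad\|\epsilon\|\le20h.$$

After the jump we therefore have

$$Y=(I-\varepsilon D)Y^\circ+\varepsilon D\,(Ka^*\mathbf 1-U^{-1}\epsilon).$$

Since $\|U^{-1}\epsilon\|<K/2$, the vector $Ka^*\mathbf 1-U^{-1}\epsilon$ lies in $\mathcal Y$. Each component of $Y$ is thus a convex combination of two numbers in $(K/2,\,2\Lambda K)$, and so $Y\in\mathcal Y$.

Consequently, the sequence returns to $\mathcal U$ at least once in every $\ell_0$ steps. We may take $R:=\sup_{p\in\mathcal U}\|p\|+\ell_0(\Lambda+1)$. □

The proof works because the durations $T$ respond to the slow part $\mu$ of the gradient through the *nonsymmetric* matrix $-S^{-1}$. This allows $S^{-1}E=UDU^{-1}$ to have positive eigenvalues although $E$ is negative definite.

The next lemma shows that a zigzag produces steplengths of the kind required in Lemma 3.1. In it, $\rho$ is a slowly varying scale and $d$ is the zigzagging variable.

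**Lemma 3.2** *Let $\beta\in(0,1]$, and take $\tau$ and $M$ from Lemma 3.1 with $\Lambda:=8/\beta^2$. There are a nonempty bounded open set $\mathcal V\subset\mathbb R^3$ and $\delta_1,R_1>0$ with the following property.*

*Let $(\rho_k,d_k,P_k)\in(0,\infty)\times\mathbb R\times\mathbb R^3$, $k=0,\dots,j$, satisfy $|d_0|<\rho_0$ and $P_0\in\rho_0\mathcal V$. Suppose that for each $k<j$ there are $\nu_k\in\{-1,1\}$ and $\omega_k\in[\beta,2-\beta]$ such that, with $\alpha_k:=\omega_k(\rho_k+|d_k|)$,*

$$\nu_kd_k\ge-\delta_1\rho_k,\qquad|\rho_{k+1}-\rho_k|\le\delta_1\rho_k,\qquad|d_{k+1}-d_k+\alpha_k\nu_k|\le\delta_1\rho_k. \tag{3.3}$$

*Suppose also that each step is either idle, meaning $\|P_{k+1}-P_k\|\le\delta_1\rho_k$, or active, meaning that for some $e\in\{0,1\}^3$*

$$e^\top MP_k\le\min_{\tilde e\in\mathcal E}\tilde e^\top MP_k+\delta_1\rho_k,\qquad\|P_{k+1}-P_k-\alpha_k(e-\tau)\|\le\delta_1\rho_k, \tag{3.4}$$

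*and that all idle steps have the same sign $\nu_k$. Then $|d_j|+\|P_j\|\le R_1\rho_j$.*

*Proof* If $|d_k|\le3\rho_k/\beta$ and $\delta_1$ is small, then

$$|d_{k+1}|\le\bigl||d_k|-\alpha_k\bigr|+3\delta_1\rho_k\le(1-\beta)|d_k|+(2+3\delta_1)\rho_k\le(3/\beta-1+3\delta_1)\rho_k\le3\rho_{k+1}/\beta.$$

So this bound holds throughout, and $a_k:=\alpha_k/(\beta\rho_k)\in[1,\Lambda]$. For small $\delta_1$ we also have
$$\nu_kd_{k+1}/\rho_{k+1}\le\nu_kd_k/\rho_k-\beta/2.$$
With the first inequality in (3.3), this bounds the length of any run of equal signs in terms of $\beta$. The same bound applies to runs of idle steps.

Let $\mathcal V:=\beta\,\mathcal U_0$, where $\mathcal U_0$ is an open ball with closure in $\mathcal U$, and put $p^k:=P_k/(\beta\rho_k)$. As long as $\|p^k\|\le R$, an active step gives $p^{k+1}=p^k+a_k(e-\tau)+O(\delta_1)$, and an idle step gives $p^{k+1}=p^k+O(\delta_1)$. The constants depend only on $\beta$.

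For small $\delta_1$, an initial run of idle steps stays in $\mathcal U$. Each active step, merged with any idle steps immediately following it, is admissible. Lemma 3.1 and induction give $\|p^k\|\le R$ for all $k\le j$. Take $R_1:=3/\beta+\beta R$. □

We now consider the two cases

* (C) $\mathcal S=\{-1,1\}^n$, where $n=3\ell+2$ and $\ell\ge1$;
* (X) $\mathcal S$ consists of the unit coordinate vectors and their negatives, $n=8$, and $\ell=2$.

Put $\mathcal B:=[-2,2]^n$.

**Theorem 3.1** *Let $\beta\in(0,1]$, and let (C) or (X) hold. There is a nonsingular symmetric matrix $H$ with exactly $2\ell$ negative eigenvalues, satisfying*

$$1/2\le s^\top Hs\le2\quad(s\in\mathcal S),\qquad z^\top Hz\ge-1\quad(z\in\mathcal B), \tag{3.5}$$

*and there are a nonempty open cone $\mathcal K$, numbers $\chi,C>0$, and $\lambda\in(0,1)$ with the following property.*

*Let $z^0\in\mathcal K$. Suppose that every step $z\to z^+$ of a finite or infinite sequence $\{z^k\}$ satisfies, for some $s\in\mathcal S$ and $\omega\in[\beta,2-\beta]$,*

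$$s^\top Hz\ge\max_{\tilde s\in\mathcal S}\tilde s^\top Hz-\chi\|z\|,\qquad\Bigl\|z^+-z+\omega\,\frac{s^\top Hz}{s^\top Hs}\,s\Bigr\|\le\chi\|z\|. \tag{3.6}$$

*Then $0<\|z^k\|\le C\lambda^k\|z^0\|$ for all $k$.*

*Proof* Use the objects from Lemma 3.2. We introduce linear coordinates $r,d\in\mathbb R$ and $P^i\in\mathbb R^3$, with $\ell$ blocks $P^i$.

In case (C), write $z=(r,d,w^1,\dots,w^\ell)$ with $w^i\in\mathbb R^3$, and put
$$P^i:=\tfrac12\bigl(w^i+(2\tau-\mathbf 1)r\bigr).$$
A vertex $s$ with $r(s)=1$ has $w^i=\mathbf 1-2e^i$ with $e^i\in\{0,1\}^3$, and hence $P^i(s)=\tau-e^i$.

In case (X), index the components of $z$ by $(\nu,e)\in\{-1,1\}\times\mathcal E$, and put
$$r:=\sum_{\nu,e}z_{\nu,e},\qquad d:=\sum_{\nu,e}\nu z_{\nu,e},\qquad P^\nu:=\sum_ez_{\nu,e}(\tau-e).$$
These are coordinates because $\mathcal E$ is affinely independent. The unit vector $s$ with index $(\nu,e)$ has $r(s)=1$, $d(s)=\nu$, $P^\nu(s)=\tau-e$ and $P^{-\nu}(s)=0$.

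In both cases, $r(s)$ and $d(s)$ equal $\pm1$ on $\mathcal S$, and all four combinations occur. For small $\eta>0$ define

$$z^\top Hz:=\eta r^2+d^2+\eta\sum_i(P^i)^\top MP^i,\qquad\rho:=\eta r,\qquad\chi:=\eta^3,$$

$$\mathcal K:=\{z\mid|d|<\rho,\ P^i\in\rho\mathcal V\text{ for all }i\}.$$

Below, constants in $O(\cdot)$ do not depend on $\eta$. The matrix $H$ has the stated inertia. Since $s^\top Hs=1+O(\eta)$ on $\mathcal S$ and $z^\top Hz\ge-O(\eta)$ on $\mathcal B$, condition (3.5) holds for small $\eta$.

Suppose that an iterate $z$ satisfies

$$\rho>0,\qquad|d|+\|P^i\|\le R_1\rho\quad\text{for all }i, \tag{3.7}$$

as $z^0$ does. Then $\|z\|=O(\rho/\eta)$, so $\chi\|z\|=O(\eta^2\rho)$. For every $s\in\mathcal S$,

$$s^\top Hz=r(s)\rho+d(s)d+\eta\sum_iP^i(s)^\top MP^i. \tag{3.8}$$

The maximum of (3.8) is $\rho+|d|+O(\eta\rho)$. For small $\eta$, the vertex in (3.6) therefore has $r(s)=1$, and $\nu:=d(s)$ satisfies $\nu d\ge|d|-O(\eta\rho)$. The coefficient of $s$ in (3.6) equals $\alpha+O(\eta\rho)$, where $\alpha:=\omega(\rho+|d|)$. Hence

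$$\rho^+=\rho-\eta\alpha+O(\eta^2\rho),\qquad d^+=d-\alpha\nu+O(\eta\rho),\qquad(P^i)^+=P^i-\alpha P^i(s)+O(\eta\rho). \tag{3.9}$$

Consider a block with $P^i(s)=\tau-e$. Replacing $e$ by any $\tilde e\in\mathcal E$ gives a vertex with the same values of $r$, $d$ and all other blocks. Comparing the two vertices in (3.6) and (3.8), and dividing by $\eta$, we obtain
$$e^\top MP^i\le\tilde e^\top MP^i+O(\eta\rho).$$
So the step is active for this block. The only other possibility is the block $P^{-\nu}$ in case (X), for which the step is idle. All idle steps of a given block have the same sign.

For small $\eta$, Lemma 3.2 thus applies to each block, and (3.7) holds for all iterates by induction. By (3.9),
$$0<\rho^+\le(1-\beta\eta/2)\rho.$$
Under (3.7), $\|z\|$ lies between two positive multiples of $r$. The claim follows with $\lambda:=1-\beta\eta/2$. □

## 4 Convergence to saddle points from open sets

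We first pass from quadratic forms to an open set of functions.

**Theorem 4.1** *Let $\beta\in(0,1]$, let (C) or (X) hold, and take $H$ from Theorem 3.1. There is a nonempty open set $\mathcal O\subset\operatorname{conv}\mathcal S$ such that the following holds for every $C^2$ function $\varphi$ sufficiently close to $\frac12z^\top Hz$ in $C^2(\mathcal B)$.*

*The function $\varphi$ has a nondegenerate saddle $\bar z$ in the interior of $\operatorname{conv}\mathcal S$, at which the Hessian has $2\ell$ negative eigenvalues. From every $z^0\in\mathcal O$, both variants of Algorithm 2.2 converge R-linearly to $\bar z$, for any choice of $\beta$-stepsizes.*

*Proof* Since $H$ is nonsingular, $\varphi$ has a stationary point $\bar z$ near $0$, and its Hessian there has the inertia of $H$. Let $z\ne\bar z$ be an iterate and put $\hat z:=z-\bar z$. We write $o(1)$ for quantities that become uniformly small when both $\|\hat z\|$ and the $C^2$ distance of $\varphi$ from the quadratic form are small. In particular, $\bar z=o(1)$.

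We have $\nabla\varphi(z)=H\hat z+o(1)\|\hat z\|$. Hence the chosen vertex $s$ maximizes $s^\top H\hat z$ up to $o(1)\|\hat z\|$. Since $H$ is nonsingular, the number
$$\hat\alpha:=\frac{s^\top H\hat z}{s^\top Hs}$$
lies between two positive multiples of $\|\hat z\|$.

In both variants $\zeta=-s+o(1)$, and the segment from $z$ to $z+\zeta$ lies in $\mathcal B$. By (3.5), the function $\phi(\alpha):=\varphi(z+\alpha\zeta)$ satisfies

$$\phi'(0)=-(1+o(1))\,s^\top H\hat z,\qquad\phi''(\alpha)=(1+o(1))\,s^\top Hs\quad\text{on }[0,1].$$

Thus $\alpha^*=(1+o(1))\hat\alpha$ in (S1). The test in (S2) holds exactly up to a threshold $(2(1-\sigma)+o(1))\hat\alpha$, which is less than 1. So backtracking returns a value between $\theta$ times this threshold and the threshold itself. Rule (S3) gives $\alpha=(s^\top Hs/L+o(1))\hat\alpha$. In every case,
$$\alpha=(\omega+o(1))\hat\alpha\quad\text{for some }\omega\in[\beta,2-\beta].$$

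Consequently, there is $\varepsilon_0>0$ such that the step from $\hat z$ satisfies (3.6) whenever $\|\hat z\|$ and the $C^2$ distance are at most $\varepsilon_0$. Let $\mathcal O$ be an open ball in $\operatorname{conv}\mathcal S$ whose closure lies in $\{z\in\mathcal K\mid C\|z\|<\varepsilon_0\}$. If $\varphi$ is close enough to the quadratic form, then $\mathcal O-\bar z$ also lies in the latter set. Theorem 3.1 and induction give $0<\|z^k-\bar z\|\le C\lambda^k\|z^0-\bar z\|$ for all $k$. □

**Corollary 4.1** *Let $\sigma,\theta\in(0,1)$. There are a quadratic function $F^\circ:\mathbb R^5\to\mathbb R$ and a nonempty open set $\mathcal O$ with the following properties.*

(a) *The equation $F^\circ(z)=0$ is solvable, $\nabla F^\circ\ne0$ at all its solutions, and every local minimizer of $|F^\circ|$ is a solution.*

(b) *For every $C^2$ function $F$ sufficiently close to $F^\circ$ in $C^2(\mathcal B)$, and every $z^0\in\mathcal O$, Algorithm 2.1 converges to a nondegenerate saddle of $f$ that is not a solution.*

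*Proof* Take $H$ from case (C) with $\ell=1$ and $\beta:=\min\{\sigma,\theta(1-\sigma)\}$, and put $F^\circ(z):=1+\frac12z^\top Hz$. Assertion (a) holds because $H$ is nonsingular and indefinite.

By (3.5), $F>0$ on $\mathcal B$, so $f=F$ there. By Lemma 2.1, Algorithm 2.1 applies (S2) to $\varphi:=F-1$ along $\zeta=-ts$, where $t=1+o(1)$. The proof of Theorem 4.1 used only that $\zeta=-s+o(1)$, so it yields (b). □

We turn to games. Suppose that player $i$ controls a scalar $z_i$ and minimizes a cost that is convex in $z_i$, without constraints. This is a special GNEP. Its Karush–Kuhn–Tucker system is $F(z)=0$, where $F_i$ is the derivative of the $i$th cost with respect to $z_i$.

If the players are strongly convex, no component of $F$ has a stationary point. A stationary point of $f$ that is not a solution must then lie on a ridge, where several components attain the norm. Corollary 4.1 does not apply there, but the distance to the ridge can take over the role of $\rho$.

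**Theorem 4.2** *Let $\sigma,\theta\in(0,1)$. There are a game of five players with scalar strategies, with equilibrium conditions $F^\circ(z)=0$, and a nonempty open set $\mathcal O\subset\mathbb R^5$ with the following properties.*

(a) *Each cost is smooth and strongly convex in the player's own variable. The game has exactly one equilibrium, and the Jacobian of $F^\circ$ is nonsingular there.*

(b) *For every $C^2$ mapping $F$ sufficiently close to $F^\circ$ in $C^2(\mathcal B)$, Algorithm 2.1 converges from all $z^0\in\mathcal O$ to a B-stationary point $\bar z$ of $f$ that is not a local minimizer. Near $\bar z$ we have $f=\max\{F_1,F_2\}>0$, and $\bar z$ is a nondegenerate saddle of the restriction of $f$ to the hypersurface $\{F_1=F_2\}$.*

*Proof* **Step 1: the game.** Use Lemma 3.2 with $\beta:=\min\{\sigma,\theta(1-\sigma)\}$. Choose a smooth function $\psi$ with $\psi(u)=u^2/2$ on $[-2,2]$, $|\psi'|\le3$ everywhere, $\psi\ge0$ on $(-\infty,3]$, and $\psi'=-1$ on $[3,\infty)$. For $z=(u_1,u_2,w)\in\mathbb R\times\mathbb R\times\mathbb R^3$ and small $\eta>0$, put

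$$\varphi(z):=\psi(u_1)+\tfrac\eta2(w-\tau)^\top M(w-\tau),$$

$$F_1^\circ:=1+\varphi+4(u_1-2u_2),\qquad F_2^\circ:=1+\varphi-4(u_1-2u_2),\qquad F^\circ_{2+j}:=2w_j-1\quad(j=1,2,3).$$

The $i$th cost is a primitive of $F_i^\circ$ with respect to $z_i$. It is strongly convex in $z_i$ because $\partial F_i^\circ/\partial z_i\ge1$. The equation $F^\circ=0$ means $w=\frac12\mathbf 1$, $u_1=2u_2$ and $\psi(u_1)=-1+O(\eta)$. It has exactly one solution, at which $\psi'(u_1)=-1$. This gives (a).

**Step 2: the saddle.** At $z^\circ:=(0,0,\tau)$, the first two components of $F^\circ$ equal 1 and the others are smaller than 1 in absolute value. For $F=F^\circ$, the system

$$\vartheta F_1'(z)+(1-\vartheta)F_2'(z)=0,\qquad F_1(z)=F_2(z)$$

has the solution $(z,\vartheta)=(z^\circ,1/2)$. Its Jacobian there is nonsingular, since $\varphi''(z^\circ)$ is nonsingular on the hyperplane $\{u_1=2u_2\}$.

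For $F$ near $F^\circ$ there is therefore a nearby solution $(\bar z,\bar\vartheta)$. Put $\Phi:=\bar\vartheta F_1+(1-\bar\vartheta)F_2$. Since $f\ge\Phi$ with equality at $\bar z$, and $\Phi'(\bar z)=0$, the point $\bar z$ is B-stationary. On the tangent space of $\{F_1=F_2\}$, the form $\Phi''(\bar z)$ has two positive and two negative eigenvalues. Thus $\bar z$ is a saddle as claimed.

Let $d$ and $P$ be the $u_1$-part and the $w$-part of $z-\bar z$, and put
$$\rho:=F_1-\Phi=(1-\bar\vartheta)(F_1-F_2).$$
Then $(\rho,d,P)$ are local coordinates at $\bar z$, uniformly for $F$ near $F^\circ$. Consider an iterate $z$ near $\bar z$ with

$$\rho>0,\qquad|d|+\|P\|\le R_1\rho. \tag{4.1}$$

At this point $f=F_1$ and $\|z-\bar z\|=O(\rho)$, so that

$$f(z)-f(\bar z)=\rho+O(\rho^2). \tag{4.2}$$

In what follows, the constants in $O(\eta)$ depend only on $\beta$. The symbol $o(1)$ refers to fixed $\eta$, with $\rho$ and the $C^2$ distance from $F$ to $F^\circ$ tending to zero.

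**Step 3: the subproblem.** For $F=F^\circ$ and $z=z^\circ$, the solution set of (2.1) is given by

$$t=1,\qquad\zeta_{u_1}=2\zeta_{u_2}\in[-1,1],\qquad\tau+\zeta_w\in[0,1]^3.$$

Its 16 vertices have $\zeta=(-\nu,-\nu/2,e-\tau)$, with $\nu=\pm1$ and $e\in\{0,1\}^3$. At each of them exactly six constraints are active. These are linearly independent and include the upper bounds on the linearizations of $F_1$ and $F_2$. At all other solutions fewer than six constraints are active.

For nearby data, these 16 active sets still define feasible vertices. Every solution has $\|\zeta\|\le t\le1$, and hence lies close to the set above. A vertex solution has at least six active constraints, so it must be one of the 16 perturbed vertices. At each of these,

$$tf(z)=\Phi(z)+\Phi'(z)\zeta,\qquad\Phi'(z)\zeta=-\nu d+\eta(e-\tau)^\top MP+o(1)\rho.$$

Comparing the values of $t$, we see that the chosen vertex satisfies

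$$\nu d\ge|d|-o(1)\rho,\qquad e^\top MP\le\min_{\tilde e\in\mathcal E}\tilde e^\top MP+o(1)\rho.$$

Moreover,
$$\Delta=-\rho+\Phi'(z)\zeta=-(\rho+|d|)+(O(\eta)+o(1))\rho<0.$$

**Step 4: the linesearch.** For $i=1,2$ and $\alpha\in[0,1]$,

$$F_i(z+\alpha\zeta)=(1-\alpha)F_i(z)+\alpha tf(z)+\tfrac12\alpha^2\bigl(1+O(\eta)+o(1)\bigr). \tag{4.3}$$

The first two terms on the right add up to $f(z)+\alpha\Delta$ for $i=1$, and to no more than that for $i=2$. The other components do not attain the norm when $\alpha=O(\rho)$.

The test therefore fails above one threshold and holds below another, both of the form $(2(1-\sigma)+O(\eta)+o(1))|\Delta|$. So the accepted stepsize is

$$\alpha=\omega(\rho+|d|)+(O(\eta)+o(1))\rho\quad\text{with }\omega\in[\beta,2-\beta].$$

Subtracting the two equations (4.3) gives $\rho^+=(1-\alpha)\rho+O(\alpha^2)=\rho+O(\rho^2)$.

Fix $\eta$ small. Then, for $\rho$ small and $F$ close to $F^\circ$, the step satisfies (3.3) and (3.4).

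**Step 5: convergence.** Start sufficiently close to $\bar z$, with $|d_0|<\rho_0$ and $P_0\in\rho_0\mathcal V$. We argue by induction. Lemma 3.2 gives (4.1) at the next iterate. Then (4.2) and the decrease of $f$ give $\rho_k\le2\rho_0$, so all estimates remain valid.

Each iteration decreases $f$ by at least $\sigma\alpha|\Delta|$, which is at least a positive multiple of $\rho_k^2$. Hence $\rho_k\to0$ and $z^k\to\bar z$.

Finally, take for $\mathcal O$ a ball near $z^\circ$ whose closure satisfies the starting conditions for $F^\circ$. These conditions are open, so they hold on $\mathcal O$ for all $F$ close enough to $F^\circ$. □

Vanishing prescribed stepsizes do not protect the Frank–Wolfe method either.

*Example 4.1* Take $M$, $\tau$, $\mathcal U$ and $R$ from Lemma 3.1 with $\Lambda=1$. Minimize $\frac12(z-\tau)^\top M(z-\tau)$ over $[0,1]^3$ by the Frank–Wolfe method with $\alpha_k=2/(k+k_0)$. The vectors $p^k:=(z^k-\tau)/\alpha_k$ satisfy

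$$p^{k+1}=\frac{\alpha_k}{\alpha_{k+1}}\bigl((1-\alpha_k)p^k+e-\tau\bigr),$$

where the vertex $e$ minimizes $e^\top Mp^k$. For large $k_0$ this step is admissible whenever $\|p^k\|\le R$. Hence, from every starting point in the open set $\tau+\alpha_0\mathcal U$, the iterates converge to the nondegenerate saddle $\tau$.

The trap depends on the polytope in the subproblem remaining fixed. For one equation, varying it at random is a remedy that needs no second derivatives and no additional linear program.

**Proposition 4.1** *Let $m=1$ and $F\in C^2$. In iteration $k$ of Algorithm 2.1, replace the constraint $\|\zeta\|\le t$ by $\|A_k^{-1}\zeta\|\le t$, where the $A_k$ are independent matrices with independent standard normal entries. With probability one, if the generated sequence is infinite, then each of its accumulation points $z^*$ either is a solution or satisfies $\nabla f(z^*)=0$ and $\nabla^2f(z^*)\succeq0$.*

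*Proof* Apply Lemma 2.1 to $\pm F$ in the variable $A^{-1}\zeta$. It gives
$$\zeta=-tAs,\qquad t=\frac{f}{f+\|A^\top\nabla f\|_1},\qquad\Delta=\nabla f^\top\zeta=-t\|A^\top\nabla f\|_1,$$
with $s\in\{-1,1\}^n$. Let $z^*$ be any point that violates the conclusion.

If $\nabla f(z^*)\ne0$, take $A^*:=\varepsilon I$ with $\varepsilon$ small. For $(z,A)$ near $(z^*,A^*)$, the number $|\Delta|$ is of order $\varepsilon$, and $f(z+\zeta)=f(z)+\Delta+O(\varepsilon^2)$.

If $\nabla f(z^*)=0$, choose a short vector $v$ of negative curvature with $f(z^*\pm v)<f(z^*)$, and take $A^*:=(v,0,\dots,0)$. For $(z,A)$ near $(z^*,A^*)$, the step $\zeta$ is near $\pm v$ and $\Delta$ is near $0$.

In both cases there are a neighborhood $V$ of $z^*$, a set of matrices of positive probability, and $c>0$ such that the full step is accepted and decreases $f$ by at least $c$. By the conditional Borel–Cantelli lemma, infinitely many visits to $V$ almost surely produce infinitely many such decreases. This is impossible since $f\ge0$. Countably many neighborhoods $V$ cover all violating points, which completes the proof. □

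We close with the limits of these results. The Hessians constructed here are badly conditioned, and the basins that we exhibit are thin. The theorems rule out a general almost-everywhere guarantee, but they do not say that attraction is frequent. They are consistent with the experiments in [6]. Note also that for piecewise affine $F$, every B-stationary point of $f$ is a local minimizer, so nonlinearity of the data is necessary.

Three questions are left open: the smallest dimensions in which attraction occurs, whether it occurs for sign descent with prescribed nonsummable stepsizes, and whether Proposition 4.1 extends to stationary points on curved ridges of $f$.
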